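# Reversible Compression of Mixed Quantum Sources into Ebits Requires Flagged Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite-dimensional bipartite sources can be turned into ebits by local operations and classical communication (LOCC) and later rebuilt at no asymptotic loss. These are the states whose distillable entanglement equals their entanglement cost. We prove that every such state is a mixture of pure states, any two of which are either orthogonal on one side or equal up to a product label. Hence every entangled state of full rank is irreversible, as is every entangled mixed state of two qubits, and almost every entangled state of each rank at least two. If one party has dimension at most three, the condition is also sufficient. In higher dimensions its sufficiency remains open. The main step uses the Koashi-Imoto decomposition to remove the regularization: whenever the squashed entanglement equals the entanglement cost, both equal the entanglement of formation.

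## I. When is a source nothing but entanglement?

In the model of Baghali Khanian and Winter [1], a source is a bipartite state. One part is compressed, and its correlations with the other part, the reference, must survive. They expressed the optimal rates through the Koashi-Imoto decomposition [2, 3]: noise that can be regenerated locally is dropped, and the rest is kept. Kuroiwa has since proved the strong converse [4].

The holder of the reference does nothing in that model. Suppose instead that he cooperates, and that classical communication is free. A separable source then needs no quantum memory, and a pure source is interchangeable with ebits [5]. It is natural to try to store a mixed source as ebits too. This is lossless exactly when the distillable entanglement $E_D$ equals the entanglement cost $E_C$ [6].

Some mixed sources allow it, namely mixtures of pure states that carry locally readable labels [7]. It has long been suspected that there is essentially no other way, and the evidence comes from special classes of states.

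- Vidal and Cirac gave the first irreversible example [8], and Yang *et al.* showed that all bound entangled states are irreversible [9].
- Maximally correlated states were treated in [10–12]. Closest to our statement is the work of Vollbrecht, Werner and Wolf [12], who proved within a symmetric family that the entanglement of a reversible state can be extracted from single copies.
- Cornelio, de Oliveira and Fanchini obtained a related conclusion under additional hypotheses, including additivity of the entanglement of formation [13].
- Particular states stay irreversible under larger classes of operations [14–16].

The obstacle to a general statement is that $E_C$ is the regularization of the entanglement of formation $E_F$ [17], which is not additive [18]. The cheapest way to prepare many copies could spread the entanglement over all of them, leaving nothing to examine in a single copy.

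We show that a reversible source cannot be prepared optimally only in this spread-out way. Reversibility makes the chain rule for the squashed entanglement [19] tight. Each copy then satisfies approximate Markov conditions with the others, and the Koashi-Imoto theorem converts these into $E_C=E_F$. As in the converse of [1], the exact structure theorem is applied only in a compact limit of single-copy channels. Once the problem is single-letter, two upper bounds on $E_D$ determine the relative position of any two pure components. To our knowledge, irreversibility was not previously established for all entangled states of full rank.

Sec. II defines the task. Sec. III states the results and proves achievability. The converse is in Sec. IV, and the four lemmas it needs are proved in Sec. V. Sec. VI lists what remains open.

**Notation.** All systems are finite-dimensional, and logarithms are binary. For a unit vector $|\psi\rangle$ we write $\psi$ for its projector and $\psi^A$ for a marginal. Entropy, conditional entropy, conditional mutual information and relative entropy are $S(A)$, $S(A|B)$, $I(A:B|F)$ and $D(\rho\|\sigma)$. The partial transpose on $B$ is $\Gamma$, and a bar is complex conjugation in the same basis. A Schmidt decomposition is written

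$$|\psi_j\rangle=\sum_s\sqrt{\lambda_{j,s}}\;|a_{j,s}\rangle|b_{j,s}\rangle,\qquad \lambda_{j,s}>0 .$$

We call the $\lambda_{j,s}$ its Schmidt coefficients.

## II. The compression task

Alice and Bob share $n$ copies of $\rho^{AB}$. An encoder is an LOCC channel $\mathcal C$ that takes $\rho^{\otimes n}$ close to a maximally entangled state $\Phi_K$ of Schmidt rank $K$. A decoder is an LOCC channel that takes $\Phi_{K'}$ close to $\rho^{\otimes n}$. The errors, in trace norm, must vanish as $n\to\infty$.

The largest asymptotic rate $\frac1n\log K$ is $E_D(\rho)$, and the smallest rate $\frac1n\log K'$ is $E_C(\rho)$. We call $\rho$ *reversible* if they are equal. A reversible source can be stored as ebits, with an overhead of $o(n)$ ebits.

We need two further quantities:

$$E_F(\rho)=\min\sum_jp_jS(\psi_j^A),\qquad E_{sq}(\rho)=\inf\tfrac12 I(A:B|F).$$

The minimum runs over finite decompositions $\rho=\sum_jp_j\psi_j$ with $p_j>0$, and a minimizer is called *optimal*. The infimum runs over all extensions $\rho^{ABF}$. The function $E_F$ is convex and continuous [26]. It is known [17, 19] that

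$$E_D\le E_{sq}\le E_C\le E_F,\qquad E_C(\rho)=\lim_{n\to\infty}\tfrac1nE_F(\rho^{\otimes n}).\tag{1}$$

We also use two bounds on distillation [21, 22]. First,

$$E_D(\rho)\le D(\rho\|\sigma)\quad\text{for every separable }\sigma.\tag{2}$$

Second, for every encoder the operator $P=\mathcal C^\dagger(\Phi_K)$ satisfies

$$0\le P\le \mathbb 1,\qquad \|P^\Gamma\|_\infty\le 1/K.\tag{3}$$

## III. The reversible sources

The structural tool is the following theorem, which is also the basis of [1].

**Theorem 1** ([2, 3]). *For every state $\sigma^{AB}$ there is a decomposition $\operatorname{supp}\sigma^A=\bigoplus_cN_c\otimes Q_c$ in which*

$$\sigma^{AB}=\bigoplus_c p_c\,\omega_c^{N_c}\otimes\sigma_c^{Q_cB},$$

*with the following property. If a channel on $A$ leaves $\sigma^{AB}$ unchanged, then on $\operatorname{supp}\sigma^A$ its Stinespring isometry has the form $\bigoplus_cU_c\otimes\mathbb 1_{Q_c}$, with $U_c:N_c\to N_c\otimes G$ and $G$ the environment.*

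The condition that describes reversible sources is this.

**Definition 2.** A decomposition $\rho=\sum_jp_j\psi_j$ is *flagged* if every pair $j,k$ satisfies at least one of the following.

- (a) $\psi_j^A$ and $\psi_k^A$ have orthogonal supports.
- (b) $\psi_j^B$ and $\psi_k^B$ have orthogonal supports.
- (c) The two states have Schmidt decompositions with the same coefficients, $\lambda_{j,s}=\lambda_{k,s}$, such that for some scalars $\alpha,\beta$,

$$\langle a_{j,s}|a_{k,u}\rangle=\alpha\,\delta_{su},\qquad \langle b_{j,s}|b_{k,u}\rangle=\beta\,\delta_{su}.$$

Case (c) says that one pair of local isometries brings the two states to the form $|\psi\rangle\otimes|e\rangle|f\rangle$ and $|\psi\rangle\otimes|e'\rangle|f'\rangle$. They differ only by a product label.

**Theorem 3.** *Let $\rho^{AB}$ be a state on finite-dimensional systems.*

1. *If $\rho$ is reversible, then $E_C(\rho)=E_F(\rho)$ and every optimal decomposition of $\rho$ is flagged.*
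2. *If $\min\{|A|,|B|\}\le3$ and $\rho$ has a flagged decomposition, then $\rho$ is reversible. An optimal encoder acts on single copies and then concentrates pure states.*

The equality $E_C=E_F$ follows from a weaker hypothesis.

**Theorem 4.** *If $E_{sq}(\rho)=E_C(\rho)$, then $E_C(\rho)=E_F(\rho)$. Moreover, every entangled state of full rank has $E_{sq}(\rho)<E_C(\rho)$.*

**Corollary 5.** *Let $d=|A||B|$.*

1. *Every entangled state of rank at least $d-2$ has $E_D<E_C$. This includes all entangled mixed states of two qubits.*
2. *For each $r\ge2$, the supports of the reversible entangled states of rank $r$ lie in a null set of the Grassmannian of $r$-dimensional subspaces.*

**Remark 6.** The distillable secret key is at most $E_{sq}$ [27]. So it too is strictly below $E_C$ for every entangled state of full rank.

**Remark 7.** The hypothesis of Theorem 4 does not imply reversibility. The flower states have $E_D<E_{sq}=E_F$ [28]. This is why Theorem 3 needs Eqs. (2) and (3) as well.

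We prove achievability and the corollary now, and leave the converse to Sec. IV.

*Proof of Theorem 3 (achievability).* Let $|A|\le3$, and fix a flagged decomposition. The supports on $A$ of two entangled components have dimension at least two, so they intersect. Thus (a) is impossible for such a pair. In case (c) the intersection forces $|\alpha|=1$, whence $|a_{k,s}\rangle=\alpha|a_{j,s}\rangle$ and $\psi_j^A=\psi_k^A$.

Group the entangled components into classes $c$ according to their marginal on $A$. Let $\mathcal A_c$ be the support of this marginal, and let $\mathcal B_c$ be the span of the supports on $B$ of the members of the class. Members of different classes must satisfy (b), so the spaces $\mathcal B_c$ are mutually orthogonal.

Within a class, fix an eigenbasis $|a_s\rangle$ of the common marginal and write $|\psi_j\rangle=\sum_s\sqrt{\lambda_s}|a_s\rangle|b_{j,s}\rangle$. In both cases (b) and (c), the operator $\operatorname{Tr}_B|\psi_k\rangle\langle\psi_j|$ is a multiple of the marginal. This means that $\langle b_{j,s}|b_{k,u}\rangle=\beta_{jk}\delta_{su}$. Hence there is an isometry on $\mathcal B_c$ with $|b_{j,s}\rangle\mapsto|s\rangle|f_j\rangle$.

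The protocol on one copy is as follows. Bob measures the projectors onto the $\mathcal B_c$ and onto their joint complement. On outcome $c$, Alice tests for $\mathcal A_c$. If the test succeeds, Bob applies the isometry and discards $|f_j\rangle$. Every member of class $c$ passes with certainty and yields the same pure state $\sum_s\sqrt{\lambda_s}|a_s\rangle|s\rangle$.

A product component cannot satisfy (c) with an entangled one. So it is orthogonal either to $\mathcal A_c$ on Alice's side or to all of $\mathcal B_c$ on Bob's, and it never passes both tests.

The parties therefore obtain known pure states with average entanglement $\sum_jp_jS(\psi_j^A)\ge E_F(\rho)$. Entanglement concentration [5] gives $E_D\ge E_F$, and Eq. (1) gives $E_D=E_C$. ∎

*Proof of Corollary 5.* Let $\rho$ be reversible and entangled, of rank $r$. By Theorem 3 it has a flagged decomposition, and some component $\psi_1$ has Schmidt rank $m\ge2$. Let $\Pi$ project onto $\operatorname{supp}\psi_1^A\otimes\operatorname{supp}\psi_1^B$. In each case of Definition 2, $\Pi|\psi_k\rangle$ is a multiple of $|\psi_1\rangle$. Therefore

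$$\operatorname{supp}\rho=\mathbb C|\psi_1\rangle\oplus\mathcal S,\qquad \mathcal S\subseteq\ker\Pi .$$

This gives $r-1\le d-m^2\le d-4$, which proves part 1.

For part 2, count the choices of the two local supports, of $\psi_1$, and of $\mathcal S$. They form a manifold whose real dimension is twice

$$m(|A|-m)+m(|B|-m)+(m^2-1)+(r-1)(d-m^2-r+1).$$

This number is smaller than $r(d-r)$ by $(|A|-m)(|B|-m)+(r-1)(m^2-2)$, which is positive. The manifold maps smoothly into the Grassmannian, so its image is a null set. ∎

## IV. Converse

We first state four lemmas. The first says that information about a small system, available separately in many places, can be replaced by a measurement record. It is a form of the quantum Darwinism theorem of Brandão, Piani and Horodecki [20].

**Lemma 8.** *For each dimension $|A|$ there are numbers $\eta_A(L)$, tending to $0$ as $L\to\infty$, with the following property. For every state on $AF_1\cdots F_L$ there is an orthonormal basis of $F_1\cdots F_L$ whose measurement outcome $Z$ satisfies*

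$$S(A|Z)\le\frac1L\sum_{l=1}^LS(A|F_l)+\eta_A(L).$$

The second lemma is where Theorem 1 enters. Its constant does not depend on the dimensions of $A'$ and $B'$.

**Lemma 9.** *For all $|A|$, $|B|$ and $\eta>0$ there is $\delta_0>0$ such that every pure state $\phi^{ABA'B'}$ with*

$$I(A:B')+I(A':B|A)\le\delta_0$$

*satisfies $E_F(\phi^{AB})\le\frac12I(A:B)+\eta$.*

The last two lemmas concern a decomposition $\rho=\sum_jp_j\psi_j$ for which

$$E_D(\rho)=\sum_jp_jS(\psi_j^A).\tag{4}$$

For a pair $j,k$ and any choice of Schmidt decompositions, define the overlap matrices

$$\mathsf A_{su}=\langle a_{j,s}|a_{k,u}\rangle,\qquad \mathsf B_{su}=\langle b_{j,s}|b_{k,u}\rangle .$$

**Lemma 10.** *Assume Eq. (4). There are unit complex numbers $\chi(\lambda)$, depending only on the value $\lambda$ of a Schmidt coefficient, such that for all $j,k$ the matrices $\overline{\mathsf B}$ and*

$$\mathsf A'_{su}=\overline{\chi(\lambda_{j,s})}\,\chi(\lambda_{k,u})\,\mathsf A_{su}$$

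*are linearly dependent.*

**Lemma 11.** *Assume Eq. (4). For all $j,k,s$ and all $\lambda>0$,*

$$\sum_{u:\ \lambda_{k,u}=\lambda}\mathsf A_{su}\mathsf B_{su}=
\begin{cases}\langle\psi_j|\psi_k\rangle&\text{if }\lambda=\lambda_{j,s},\\ 0&\text{otherwise.}\end{cases}$$

The proof of Theorem 4 takes an optimal decomposition of $\rho^{\otimes n}$, picks one copy, and measures a small fraction of the others. The unmeasured copies become the systems $A'B'$ of Lemma 9. Lemmas 10 and 11 then complete the proof of Theorem 3.

*Proof of Theorem 4.* Let $E=E_{sq}(\rho)=E_C(\rho)$. The hypothesis is used through the inequality

$$I(A:B|F)\ge2E\quad\text{for every extension }\rho^{ABF}.\tag{5}$$

*Step 1: the chain rule is nearly tight.* Take an optimal decomposition of $\rho^{\otimes n}$ and record its label in a classical system $X$. Conditional on $X$, the state of $A^nB^n$ is pure. By Eq. (1),

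$$S(A^n|X)=S(B^n|X)=n(E+\epsilon_n),\qquad \epsilon_n\to0 .$$

For a set $T$ of copies, let $A_T$ denote Alice's systems in $T$. For $0\le k\le n-1$, let $f(k)$ be the average of $S(A_i|A_TX)$ over all copies $i$ and all $k$-element sets $T$ not containing $i$. Then $|f(k)|\le\log|A|$. The chain rule, averaged over all orderings of the copies, gives

$$\sum_{k=0}^{n-1}f(k)=n(E+\epsilon_n).$$

Let $T$ and $T'$ partition the copies other than $i$. Then

$$S(A_i|A_TX)+S(A_i|A_{T'}X)=I(A_i:B^n|A_TX)\ge I(A_i:B_i|A_TX)\ge2E .$$

The equality uses purity conditional on $X$. The inequalities are strong subadditivity and Eq. (5). Consequently the numbers $\Delta(k)=f(k)+f(n-1-k)-2E$ satisfy

$$\Delta(k)\ge0,\qquad \sum_{k=0}^{n-1}\Delta(k)=2n\epsilon_n .\tag{6}$$

*Step 2: choice of scale.* Fix integers $L,M\ge2$, and let $J=\lfloor(n-1)/L^M\rfloor$, with $n$ large enough that $J\ge1$. Choose $k\in\{1,\dots,J\}$ and $m\in\{0,\dots,M-1\}$ uniformly and independently. Put $\ell=kL^m$, so that $L\ell\le n-1$.

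For fixed $k$, the sum over $m$ of $f(\ell)-f(L\ell)$ telescopes. For fixed $m$, the values $L\ell$ are distinct, so Eq. (6) applies. Thus

$$\mathbb E\,[f(\ell)-f(L\ell)]\le\frac{2\log|A|}{M},\qquad \mathbb E\,\Delta(L\ell)\le\frac{2n\epsilon_n}{J}.$$

Adding these bounds gives

$$\mathbb E\,[f(\ell)+f(n-1-L\ell)]\le2E+\frac{2\log|A|}{M}+\frac{2n\epsilon_n}{J}.\tag{7}$$

The same argument applies to Bob's systems, with the same random $\ell$.

*Step 3: one copy.* Given $\ell$, choose uniformly at random a copy $i$ and disjoint sets $T_1,\dots,T_L$ of $\ell$ other copies each. Let $U$ be the set of the remaining $n-1-L\ell$ copies.

For each value of $X$, measure $A_{T_1}\cdots A_{T_L}$ in the basis that Lemma 8 provides for $A_i$. Likewise measure $B_{T_1}\cdots B_{T_L}$ in the basis it provides for $B_i$. Let $Y$ collect $X$, all the random choices, and both outcomes. Rename

$$A=A_i,\qquad B=B_i,\qquad A'=A_U,\qquad B'=B_U,$$

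embedding the last two in fixed spaces. Conditional on $Y=y$, the state $\phi_y^{ABA'B'}$ is pure. The average of $\phi_y^{AB}$ over $y$ is $\rho$.

Conditioning does not increase entropy. With Lemma 8 this yields

$$S(A|Y)\le\mathbb Ef(\ell)+\eta_A(L),\qquad S(A|A'Y)\le\mathbb Ef(n-1-L\ell).$$

By purity, $I(A:BB'|Y)=S(A|Y)+S(A|A'Y)$, and Eq. (7) bounds this sum. Given $\delta>0$, choose first $L$ and $M$, and then $n$, large enough. We obtain

$$I(A:BB'|Y)\le2E+\delta,\qquad I(B:AA'|Y)\le2E+\delta.\tag{8}$$

Now apply Eq. (5) to the extensions $B'Y$ and $Y$. By the chain rule and Eq. (8),

$$\begin{aligned}
I(A:B'|Y)&=I(A:BB'|Y)-I(A:B|B'Y)\le\delta,\\
I(A':B|AY)&=I(B:AA'|Y)-I(A:B|Y)\le\delta .
\end{aligned}\tag{9}$$

*Step 4: the limit.* Fix $\eta>0$, and take $\delta_0$ from Lemma 9. By Eq. (9) and Markov's inequality, $\phi_y$ violates the hypothesis of that lemma with probability at most $2\delta/\delta_0$. For such $y$ we use $E_F\le\log|A|$. Convexity of $E_F$ and Eq. (8) give

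$$E_F(\rho)\le\tfrac12I(A:B|Y)+\eta+\frac{2\delta}{\delta_0}\log|A|\le E+\frac\delta2+\eta+\frac{2\delta}{\delta_0}\log|A| .$$

Let $\delta\to0$ and then $\eta\to0$. This shows $E_F(\rho)\le E$, and the first claim follows from Eq. (1).

*Step 5: full rank.* Let $\rho$ be entangled and of full rank. By the first claim it suffices to show $E_{sq}(\rho)<E_F(\rho)$.

Take an optimal decomposition in which $\psi_1$ is entangled, and put $|v\rangle=|a_{1,1}\rangle|b_{1,2}\rangle$. This vector is orthogonal to $|\psi_1\rangle$. Choose $\mu>0$ with $\rho\ge\mu v$. For small $t>0$, write

$$\rho=\big[(1-t)p_1\psi_1+t\mu v\big]+\sum_{j\ne1}(1-t)p_j\psi_j+t(\rho-\mu v).$$

Let a classical system $F$ record which summand occurred, with the square bracket counted as one summand.

The normalized bracket is $(1-t')\psi_1+t'v$, where $t'$ is of order $t$. Its marginals have the same supports as those of $\psi_1$, so their entropies differ from $S(\psi_1^A)$ by $O(t)$. Its joint entropy is at least $t'\log(1/t')$. Therefore

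$$\tfrac12I(A:B|F)\le E_F(\rho)-\tfrac12\mu\,t\log(1/t)+O(t),$$

which is less than $E_F(\rho)$ for small $t$. ∎

*Proof of Theorem 3 (converse).* If $E_D=E_C$, then Eq. (1) gives $E_{sq}=E_C$, and Theorem 4 gives $E_D=E_F$. So every optimal decomposition satisfies Eq. (4).

Fix $j,k$. If $\mathsf A=0$ or $\mathsf B=0$, we are in case (a) or (b). Otherwise Lemma 10 gives $\mathsf B=\gamma\,\overline{\mathsf A'}$ with $\gamma\ne0$, so that

$$\mathsf A_{su}\mathsf B_{su}=\gamma\,\chi(\lambda_{j,s})\,\overline{\chi(\lambda_{k,u})}\;|\mathsf A_{su}|^2 .$$

Within each sum in Lemma 11, the factor in front of $|\mathsf A_{su}|^2$ is constant. Hence $\mathsf A_{su}=0$ unless $\lambda_{j,s}=\lambda_{k,u}$. The phases therefore cancel, $\mathsf A'=\mathsf A$, and the remaining case of Lemma 11 reads

$$\mathsf B=\gamma\,\overline{\mathsf A},\qquad \gamma\,(\mathsf A\mathsf A^\dagger)_{ss}=\langle\psi_j|\psi_k\rangle\quad\text{for all }s.\tag{10}$$

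The matrix $\mathsf A\mathsf A^\dagger$ is block diagonal, with one block for each value of $\lambda_{j,s}$. Within a block we may rotate the vectors $|a_{j,s}\rangle$ by any unitary, provided that we rotate the $|b_{j,s}\rangle$ by its conjugate. This gives another Schmidt decomposition, and it preserves $\mathsf B=\gamma\overline{\mathsf A}$ with the same $\gamma$. Choose the rotation that diagonalizes $\mathsf A\mathsf A^\dagger$. Lemma 11 holds in the new bases too, so Eq. (10) shows that $\mathsf A\mathsf A^\dagger$ is a multiple of the identity.

Exchanging $j$ and $k$, the same is true of $\mathsf A^\dagger\mathsf A$. Thus $\mathsf A=\alpha V$, where $\alpha>0$ and $V$ is a unitary that connects only equal Schmidt coefficients. In particular $\psi_j$ and $\psi_k$ have the same coefficients, with the same multiplicities.

Finally, rotate the Schmidt bases of $\psi_k$ so that $V=\mathbb 1$. Then $\mathsf A=\alpha\mathbb 1$ and $\mathsf B=\gamma\alpha\mathbb 1$, which is case (c). ∎

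## V. Proofs of Lemmas 8–11

*Proof of Lemma 8.* For a state $\omega^{AF}$, let $m$ be the largest value of $I(A:Z)$ over measurements of $F$ in an orthonormal basis. We first bound $I(A:F)$ in terms of $m$. Expand

$$\Theta=\omega^{AF}-\omega^A\otimes\omega^F=\sum_{a=1}^{|A|^2}e_a\otimes\Theta_a$$

in a Hermitian basis $e_a$ that is orthonormal for the Hilbert-Schmidt product. Then $\|e_a\|_\infty\le1$ and $\|e_a\|_1\le\sqrt{|A|}$.

Let $\mathcal M_a$ be the measurement in an eigenbasis of $\Theta_a=\operatorname{Tr}_A[(e_a\otimes\mathbb 1)\Theta]$. By Pinsker's inequality,

$$\|\Theta_a\|_1=\|\mathcal M_a(\Theta_a)\|_1\le\|(\mathrm{id}\otimes\mathcal M_a)\Theta\|_1\le\sqrt{2m\ln2}.$$

Hence $\frac12\|\Theta\|_1\le\varepsilon:=|A|^{5/2}\sqrt m$. The continuity bound for conditional entropy [25] gives

$$I(A:F)\le\kappa(m):=2\varepsilon\log|A|+(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon ,$$

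and for $\varepsilon>1$ this holds trivially. The function $\kappa$ is increasing and concave, and it tends to $0$ as $m\to0$.

Now measure $F_1,F_2,\dots,F_L$ in turn. At each step use the basis that attains $m$ for the current conditional state of $AF_l$. The outcomes $Z=Z_1\cdots Z_L$ label an orthonormal basis of $F_1\cdots F_L$, and $\sum_lI(A:Z_l|Z_{<l})\le\log|A|$. For every $l$,

$$\begin{aligned}
S(A|Z)\le S(A|Z_{<l})&=S(A|F_lZ_{<l})+I(A:F_l|Z_{<l})\\
&\le S(A|F_l)+\kappa\big(I(A:Z_l|Z_{<l})\big).
\end{aligned}$$

Averaging over $l$ and using concavity proves the lemma, with $\eta_A(L)=\kappa(L^{-1}\log|A|)$. ∎

*Proof of Lemma 9.* Suppose the lemma fails for some $\eta$. Then there are pure states $\phi_n$ for which both informations tend to $0$, while $\sigma_n=\phi_n^{AB}$ satisfies

$$E_F(\sigma_n)>\tfrac12I(A:B)_{\sigma_n}+\eta.\tag{11}$$

Let $\xi_n^{ABR}$ purify $\sigma_n$, with $|R|=|A||B|$.

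The theorem of Fawzi and Renner [24] provides channels $\mathcal R_n:A\to AA'$ such that the fidelity between $\mathcal R_n(\sigma_n)$ and $\phi_n^{AA'B}$ is at least $2^{-I(A':B|A)/2}$. This tends to $1$. Apply a Stinespring isometry $A\to AA'G$ of $\mathcal R_n$ to $\xi_n$, and call the resulting pure state $\zeta_n^{AA'BGR}$. We may take $|GR|\ge|B'|$. By Uhlmann's theorem, some isometry $B'\to GR$ takes $\phi_n$ to within trace distance $o(1)$ of $\zeta_n$.

By Pinsker's inequality, $\phi_n^{AB'}$ is within $o(1)$ of a product state. So the same is true of $\zeta_n^{AR}$. In terms of the channel $\mathcal N_n=\operatorname{Tr}_{A'}\circ\mathcal R_n$ on $A$, we have shown two things: $\mathcal N_n(\sigma_n)$ is within $o(1)$ of $\sigma_n$, and $\mathcal N_n(\xi_n^{AR})$ is within $o(1)$ of a product state.

These statements involve only systems of fixed dimension. Pass to a subsequence on which $\xi_n\to\xi$ and $\mathcal N_n\to\mathcal N$, and put $\sigma=\xi^{AB}$. Then

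$$\mathcal N(\sigma)=\sigma,\qquad \mathcal N(\xi^{AR})\ \text{is a product state.}$$

By Theorem 1, $\mathcal N$ does not change the joint expectation of an observable $\bigoplus_c\mathbb 1_{N_c}\otimes O_c$ with any observable of $R$. All such observables are therefore uncorrelated with $R$ already in the state $\xi$.

Apply this first to the projectors onto the blocks. Since $\sigma$ is block diagonal, the states of $R$ conditional on different values of $c$ have orthogonal supports. They must also be equal, so there is only one block. Thus $\sigma=\omega^N\otimes\sigma^{QB}$, and $I(Q:R)_\xi=0$.

The system $R$ contains a purifying system $R'$ of $\sigma^{QB}$. Hence $2S(Q)=I(Q:B)+I(Q:R')=I(Q:B)$, and

$$E_F(\sigma)\le E_F(\sigma^{QB})\le S(Q)=\tfrac12I(A:B)_\sigma .$$

By continuity of $E_F$ and of the mutual information, this contradicts Eq. (11). ∎

*Proof of Lemma 10.* Let $E$ be the common value in Eq. (4). By Eq. (3), there are operators $0\le P_n\le\mathbb 1$ with

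$$\operatorname{Tr}P_n\rho^{\otimes n}\to1,\qquad \|P_n^\Gamma\|_\infty\le2^{-nE+o(n)}.$$

For real $\theta$, define unnormalized vectors and their mixture,

$$|\varphi_j(\theta)\rangle=\sum_s\lambda_{j,s}^{1+i\theta}\,|a_{j,s}\rangle|b_{j,s}\rangle,\qquad \tau(\theta)=\sum_jp_j\,|\varphi_j(\theta)\rangle\langle\varphi_j(\theta)| .$$

They do not depend on the choice of Schmidt decompositions. We claim that

$$\nu:=\sup_\theta\|\tau(\theta)^\Gamma\|_1\ge1.\tag{12}$$

Partial transposition preserves the trace pairing, so for every $\theta$,

$$\operatorname{Tr}P_n\tau(\theta)^{\otimes n}\le2^{-nE+o(n)}\,\nu^n.\tag{13}$$

For a lower bound, let $\mathbf j=(j_1,\dots,j_n)$, with product probability $p_{\mathbf j}$ and product state $|\psi_{\mathbf j}\rangle$. Write $|\psi_{\mathbf j}\rangle=\sum_w|\psi_{\mathbf j,w}\rangle$, where $|\psi_{\mathbf j,w}\rangle$ collects the terms with Schmidt coefficient $w$. The number $N_n$ of possible values of $w$ is at most polynomial in $n$.

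The corresponding product of the vectors $|\varphi_j(\theta)\rangle$ is $\sum_ww^{1/2+i\theta}|\psi_{\mathbf j,w}\rangle$. Averaging over $\theta$ removes the cross terms:

$$\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\operatorname{Tr}P_n\tau(\theta)^{\otimes n}\,d\theta=\sum_{\mathbf j,w}p_{\mathbf j}\,w\,\langle\psi_{\mathbf j,w}|P_n|\psi_{\mathbf j,w}\rangle .\tag{14}$$

Fix $\delta>0$, and let $|\tilde\psi_{\mathbf j}\rangle$ be the sum of the $|\psi_{\mathbf j,w}\rangle$ with $w\ge2^{-n(E+\delta)}$. Under the distribution $p_j\lambda_{j,s}$, the variable $-\log\lambda_{j,s}$ has mean $E$. By the law of large numbers,

$$\sum_{\mathbf j}p_{\mathbf j}\big\||\psi_{\mathbf j}\rangle-|\tilde\psi_{\mathbf j}\rangle\big\|^2\to0,\qquad\text{and so}\qquad\sum_{\mathbf j}p_{\mathbf j}\langle\tilde\psi_{\mathbf j}|P_n|\tilde\psi_{\mathbf j}\rangle\to1 .$$

Since $P_n\ge0$, the Cauchy-Schwarz inequality shows that the right side of Eq. (14) is at least $2^{-n(E+\delta)}(1-o(1))/N_n$. Comparison with Eq. (13) gives $\nu\ge2^{-\delta}$. As $\delta$ was arbitrary, Eq. (12) follows.

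Choose a sequence of $\theta$ approaching the supremum, along which $\lambda^{i\theta}$ converges to some $\chi(\lambda)$ for each of the finitely many coefficients. Put

$$|a'_{j,s}\rangle=\chi(\lambda_{j,s})|a_{j,s}\rangle,\qquad |\varphi_j\rangle=\sum_s\lambda_{j,s}|a'_{j,s}\rangle|b_{j,s}\rangle .$$

Then

$$\varphi_j^\Gamma=\sum_{s,t}\lambda_{j,s}\lambda_{j,t}\;|a'_{j,s},\bar b_{j,t}\rangle\langle a'_{j,t},\bar b_{j,s}| .$$

This operator has trace norm $1$, and its sign is the operator that exchanges $s$ and $t$. By Eq. (12), the triangle inequality for $\|\sum_jp_j\varphi_j^\Gamma\|_1$ is an equality.

Let $W$ be the sign of $\sum_jp_j\varphi_j^\Gamma$. It is a Hermitian contraction, and $\operatorname{Tr}W\varphi_j^\Gamma=\|\varphi_j^\Gamma\|_1$ for every $j$. Evaluating this trace in an eigenbasis of $\varphi_j^\Gamma$ shows that $W$ acts on the support of $\varphi_j^\Gamma$ as its sign:

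$$W|a'_{j,s},\bar b_{j,t}\rangle=|a'_{j,t},\bar b_{j,s}\rangle .$$

Now compute $\langle a'_{j,s},\bar b_{j,t}|W|a'_{k,u},\bar b_{k,v}\rangle$ twice, letting $W$ act to the right and to the left. The result is

$$\mathsf A'_{sv}\,\overline{\mathsf B}_{tu}=\mathsf A'_{tu}\,\overline{\mathsf B}_{sv}\qquad\text{for all }s,t,u,v .$$

This says that $\mathsf A'$ and $\overline{\mathsf B}$ are linearly dependent. ∎

*Proof of Lemma 11.* The separable states

$$\sigma_j=\sum_s\lambda_{j,s}\,|a_{j,s},b_{j,s}\rangle\langle a_{j,s},b_{j,s}|$$

satisfy $D(\psi_j\|\sigma_j)=S(\psi_j^A)$. Put $\sigma=\sum_jp_j\sigma_j$. Eqs. (2) and (4), together with joint convexity, give

$$D(\rho\|\sigma)=\sum_jp_jD(\psi_j\|\sigma_j).\tag{15}$$

We use the standard method for analysing equality in joint convexity [23]. For states $\rho,\sigma$ and $t>0$, let

$$G_t(\rho,\sigma)=\max_H\Big[\,2\operatorname{Re}\operatorname{Tr}H^\dagger\rho-\operatorname{Tr}H^\dagger\sigma H-t\operatorname{Tr}H^\dagger H\rho\,\Big],$$

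where $H$ runs over all operators. In terms of spectral decompositions $\sigma=\sum_x s_x|x\rangle\langle x|$ and $\rho=\sum_y r_y|y\rangle\langle y|$, completing the square gives

$$G_t(\rho,\sigma)=\sum_{x}\sum_{y:\,r_y>0}\frac{r_y^2\,|\langle x|y\rangle|^2}{s_x+tr_y},\qquad \int_0^\infty\Big(G_t(\rho,\sigma)-\frac1{1+t}\Big)dt=D(\rho\|\sigma)\ln2 .$$

The expression being maximized is linear in the pair $(\rho,\sigma)$. Hence $G_t(\rho,\sigma)\le\sum_jp_jG_t(\psi_j,\sigma_j)$. By Eq. (15) and continuity in $t$, equality holds for every $t>0$.

A maximizer $H_t$ for $(\rho,\sigma)$ is therefore a maximizer for every pair $(\psi_j,\sigma_j)$. It obeys the stationarity equations

$$\sigma_jH_t+tH_t\psi_j=\psi_j\qquad\text{for all }j.\tag{16}$$

Applying Eq. (16) to the vector $|\psi_j\rangle$ gives

$$H_t|\psi_j\rangle=(\sigma_j+t)^{-1}|\psi_j\rangle=\sum_s\frac{\sqrt{\lambda_{j,s}}}{\lambda_{j,s}+t}\,|a_{j,s},b_{j,s}\rangle.\tag{17}$$

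Next, take the matrix element of Eq. (16) between $\langle a_{j,s},b_{j,s}|$ and $|\psi_k\rangle$. Inserting Eq. (17), for both $j$ and $k$, yields

$$\sum_u\frac{\sqrt{\lambda_{k,u}}}{\lambda_{k,u}+t}\,\mathsf A_{su}\mathsf B_{su}=\frac{\sqrt{\lambda_{j,s}}}{\lambda_{j,s}+t}\,\langle\psi_j|\psi_k\rangle .$$

This is an identity between rational functions of $t$. Comparing residues at $t=-\lambda$ proves the lemma. ∎

## VI. Discussion

When only the sender compresses, what can be removed from a source is locally generated noise [1]. We have found a counterpart for two cooperating parties who try to keep nothing but ebits. They can succeed only if the pure components of the source, taken two at a time, are locally orthogonal or differ by a product label. This condition concerns a single copy, although neither $E_D$ nor $E_C$ has a known single-letter formula. It excludes almost all mixed entangled states, and it characterizes the reversible ones exactly when one party holds a qubit or a qutrit.

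The two halves of the converse have different scopes. Eqs. (2) and (3) hold for all channels that completely preserve positivity of the partial transpose [21]. So Lemmas 10 and 11 show that optimal decompositions are flagged whenever such channels distil at rate $E_F$. The removal of the regularization, by contrast, relies on the squashed entanglement and hence on LOCC.

We have not proved that the condition is sufficient when both local dimensions are at least four. The difficulty is that labels which can be distinguished in pairs need not be readable all together. For example, attach entangled pure states to the nine orthogonal product states of Bennett *et al.* [29]. The mixture is flagged, but LOCC cannot read its label perfectly from the label systems of one copy. We do not know whether all such sources are reversible.

Two further questions remain. Our proof uses compactness, so it gives no explicit lower bound on $E_C-E_D$. And if the parties may keep an arbitrary mixed state in their quantum memories, the least memory needed under LOCC is still unknown. One-sided compression [1] gives an upper bound on each party's memory and $E_C$ gives a lower bound. It would be interesting to know whether the upper bound is tight for generic entangled sources.
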